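# Near-Optimal Fast-Rate Bounds for Unbalanced Multi-Task and Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove PAC-Bayesian bounds for multi-task learning with unequal sample sizes $m_1,\dots,m_n$ that are optimal up to lower-order terms. The kl-style bound of Zakerinia and Lampert (2025) adds $\sum_i\log(2\sqrt{m_i})$ to the complexity $b=\mathrm{KL}+\log(1/\delta)$. For the task-averaged risk, we replace this sum by $2\log(b+4)$, which involves neither the number of tasks nor their sizes. The price is that each $m_i$ becomes $(\sqrt{m_i}-1)^2$, and we show that a loss of order $\sqrt{m_i}$ is necessary. A second bound loses only a constant number of samples for each task whose training error is bounded away from zero. Our bound on the generalization gap is within a factor $1+o(1)$ of every valid bound based on the same quantities, as the KL term and the smallest sample size grow. We also obtain a closed-form fast-rate bound, which answers a question of Zakerinia and Lampert, and an extension to meta-learning.

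## 1 Introduction

Multi-task learning (MTL) trains models for many related tasks together, so that the cost of learning their common structure is shared. The benefit should be largest when tasks are numerous and each has little data, as with the clients of a federated system. A useful generalization theory has to remain accurate in this regime.

PAC-Bayesian theory expresses such sharing through a learned prior (Pentina and Lampert, 2014). Fast-rate bounds, which tighten when the training error is small, were first proved for tasks of equal size (Guan and Lu, 2022; Zakerinia et al., 2025). Zakerinia and Lampert (2025) extended them to the *unbalanced* setting, with a kl-style and a Catoni-style bound. To our knowledge, these are the strongest fast-rate results for that setting.

However, **both bounds pay for adapting to each task separately**. The kl-style bound adds one logarithmic term per task, which amounts to thousands of nats in the authors' 953-task benchmark. The Catoni-style bound has one parameter per task, and all of them must be fixed in advance. Zakerinia and Lampert compare both to an *oracle*, in which the parameters are tuned on the data at no cost.

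In this work, we determine how closely the oracle can be approached. No valid bound is smaller than it, and it is not itself valid. Nevertheless, **the oracle becomes valid after a lower-order reduction of the sample sizes and the addition of a single logarithmic term**. The proof rests on an estimator of $e^{-sp}$, for an unknown mean $p$, that is almost unbiased and never biased upwards. Such estimators can be multiplied over any number of tasks without accumulating a penalty.

In summary, we contribute **parameter-free fast-rate bounds for unbalanced MTL with no additive per-task overhead, together with matching lower bounds**. We also give a closed-form version, a meta-learning version, and a proof that no combination of the two earlier bounds achieves the same guarantee.

## 2 Background

**Multi-task learning.** Task $i\in\{1,\dots,n\}$ consists of a distribution $D_i$, a loss $\ell_i$ with values in $[0,1]$, and a sample $S_i\sim D_i^{m_i}$. The samples are independent. For a model $f\in\mathcal F$, let $R_i(f)$ be its expected loss and $\hat R_i(f)$ its average loss on $S_i$. For a posterior $Q_i$ over models, $R_i$ and $\hat R_i$ denote the averages over $f\sim Q_i$, and $\hat R=(\hat R_1,\dots,\hat R_n)$.

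We fix positive weights $w_i$ that sum to one, and set $R^w=\sum_iw_iR_i$ and $\hat R^w=\sum_iw_i\hat R_i$. The *task-centric* risk has $w_i=1/n$, and the *sample-centric* risk has $w_i\propto m_i$.

**PAC-Bayesian multi-task bounds.** Fix a hyper-prior $\mathcal P$. The distribution $\mathfrak P$ draws a prior $P\sim\mathcal P$ and then $f_1,\dots,f_n$ independently from $P$. The learner chooses $\mathfrak Q=\mathcal Q\times Q_1\times\dots\times Q_n$, where $\mathcal Q$ is a hyper-posterior. For $\delta\in(0,1)$, write

$$K=\mathrm{KL}(\mathfrak Q\|\mathfrak P)=\mathrm{KL}(\mathcal Q\|\mathcal P)+\sum_i\mathbb E_{P\sim\mathcal Q}\,\mathrm{KL}(Q_i\|P),\qquad b=K+\log\frac1\delta .$$

Let $\mathrm{kl}(q|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and $\Phi_a(p)=-\log(1-p+pe^{-a})$.

**Theorem 2.1** (Zakerinia and Lampert, 2025). *Fix $\lambda_1,\dots,\lambda_n>0$ and put $a_i=\lambda_i/(nm_i)$. Each of the following holds with probability at least $1-\delta$, for all $\mathfrak Q$:*

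$$\sum_im_i\,\mathrm{kl}(\hat R_i|R_i)\le b+\sum_i\log(2\sqrt{m_i}),\tag{1}$$

$$\sum_im_i\big[\Phi_{a_i}(R_i)-a_i\hat R_i\big]\le b.\tag{2}$$

A numerical guarantee is obtained by maximizing $R^w$ under these constraints. For $\boldsymbol\mu\in[0,\infty)^n$, and with $0\cdot\infty=0$, define

$$\mathrm{kl}^{-1}_{\boldsymbol\mu}(q\,|\,c)=\sup\Big\{\sum_iw_ip_i:\ p\in[0,1]^n,\ \sum_i\mu_i\,\mathrm{kl}(q_i|p_i)\le c\Big\}.$$

With $\mathbf m=(m_1,\dots,m_n)$, inequality (1) gives

$$R^w\le\mathrm{kl}^{-1}_{\mathbf m}\Big(\hat R\,\Big|\,b+\sum_i\log(2\sqrt{m_i})\Big).\tag{3}$$

The *oracle* is $\mathrm{kl}^{-1}_{\mathbf m}(\hat R\,|\,b)$. It is what (2) would give if it held for all parameters at once.

**Related techniques.** For one task, Langford (2002) asked whether the oracle is valid, and Foong et al. (2021) showed that the generic PAC-Bayes theorem cannot go below it. Catoni (2007), Jang et al. (2023) and Rodríguez-Gálvez et al. (2024) give single-task bounds that are uniform in the parameter at a logarithmic cost. Applied task by task, they incur this cost $n$ times. Deviation bounds for sums of kl terms also grow with the number of terms (Magureanu et al., 2014).

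We use the betting factors of Waudby-Smith and Ramdas (2024), which Spertus et al. (2024) apply to stratified means. Closest to our method is the work of Ming et al. (2026). They show that optimizing one bet, common to all observations, costs nothing in tail probability. We adopt their maximal-inequality argument. In our problem, each task needs its own bet, and only a weighted sum of the unknown means is to be bounded.

## 3 Unbalanced multi-task learning

We first show that the existing bounds can be far from the oracle, and then establish limits that apply to every bound. The new bounds follow in Section 3.3. Proofs are in the appendix.

### 3.1 Existing bounds do not approach the oracle

In (3), every task can spend its own allowance $\log(2\sqrt{m_i})$, even if $K=0$. With bounded sample sizes, the guarantee therefore does not generally approach $\hat R^w$ as $n\to\infty$.

A sharper version of (1) cannot repair this. For losses that are fair coin flips, Pinsker's inequality shows that every term on its left-hand side has mean at least $1/2$. One has to bound $R^w$ directly. The next result shows that tuning (2) does not suffice either.

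**Proposition 3.1.** *Let $m_i=m$, $w_i=1/n$ and $K\ge2$, and let $n$ exceed an absolute constant. Take any countable family of parameter vectors $a$, with confidence levels $\delta_a$ that sum to at most one. There are $q\in\{0,1\}^n$ and $p\in[0,1]^n$ such that $(\hat R,R)=(q,p)$ satisfies (1) and all these instances of (2), while*

$$\frac1n\sum_i(p_i-q_i)\ge\frac1{2m\sqrt n}.$$

**Discussion.** For such $q$, the oracle exceeds the training risk by at most $b/(nm)$. Thus, for fixed $m$ and $K$, even the joint use of all constraints certifies only the rate $n^{-1/2}$ where the oracle has rate $n^{-1}$. Our bound (4) below attains the rate $n^{-1}$ for every $m\ge2$.

### 3.2 Lower bounds for all valid guarantees

Fix $\mathbf m$, $w$ and $\delta$. Call a function $U(q,K)$ *valid* if the following holds for every model class, hyper-prior and collection of tasks: with probability at least $1-\delta$, all $\mathfrak Q$ with finite $K$ satisfy $R^w\le U(\hat R,K)$.

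**Theorem 3.2.**

*(a) If $U$ is valid and nondecreasing in $K$, then $U(q,K)\ge\mathrm{kl}^{-1}_{\mathbf m}(q\,|\,K)$ for all $q$ and $K$.*

*(b) Fix $m$ and $\mu>0$. Let $\epsilon_n\ge0$ be functions with $\sup_{K\le Cn}\epsilon_n(K)=o(n)$ for every $C$. Suppose that, for every $n$, the function $\mathrm{kl}^{-1}_{(\mu,\dots,\mu)}(q\,|\,K+\epsilon_n(K))$ is valid for $n$ equally weighted tasks of size $m$. Then*

$$\mu\le m-\max\{1,\sqrt m/e\}.$$

**Discussion.** Part (a), which follows from a standard tilting construction, confirms that the oracle is the right target. Part (b) shows that the oracle is invalid for large $n$, and remains so with any sublinear overhead. A bound of this form must give up order $\sqrt m$ samples per task.

### 3.3 Fast-rate bounds without per-task overhead

For $s\ge0$ and $q\in[0,1]$, define

$$m^\circ=(\sqrt m-1)^2,\qquad \psi_m(s,q)=-\log\Big(\frac1{m!}\int_s^\infty e^{-v}\,v^{m(1-q)}(v-s)^{mq}\,dv\Big),$$

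and let $\mathbf m^\circ=(m_1^\circ,\dots,m_n^\circ)$. Our main result consists of a kl-style and a Catoni-style bound.

**Theorem 3.3.** *Fix a hyper-prior, weights $w$ and $\delta\in(0,1)$, and let $B=b+2\log(b+4)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all hyper-posteriors and posteriors:*

$$R^w\le\mathrm{kl}^{-1}_{\mathbf m^\circ}(\hat R\,|\,B),\tag{4}$$

$$R^w\le\inf_{\eta>0}\frac1\eta\Big[B+\sum_i\psi_{m_i}(\eta w_i,\hat R_i)\Big].\tag{5}$$

To interpret (5), let $\Delta(q)=1/\big(2\sqrt{q(1-q)}\big)$ for $q\le1/2$, with $\Delta(0)=\infty$, and let $\Delta(q)=1$ for $q\ge1/2$.

**Corollary 3.4.** *The right-hand side of (5) is at most $\mathrm{kl}^{-1}_{\boldsymbol\mu}(\hat R\,|\,B+\sum_ic_i)$. Here each pair $(\mu_i,c_i)$ may be chosen, after seeing the data, from*

$$\big((m_i-\Delta(\hat R_i))_+,\ 0\big),\qquad\big(m_i,\ \tfrac12\log(1/\hat R_i)\big),\qquad\big(m_i,\ \log(e\sqrt{m_i})\big).$$

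**Corollary 3.5.** *Let $m_{\min}=\min_im_i\ge2$ and $K>0$. Every valid $U$ that is nondecreasing in $K$ satisfies*

$$\mathrm{kl}^{-1}_{\mathbf m^\circ}(\hat R\,|\,B)-\hat R^w\ \le\ \frac BK\,\big(1-m_{\min}^{-1/2}\big)^{-2}\,\big(U(\hat R,K)-\hat R^w\big).$$

**Discussion.** For fixed $\delta$, the factor in Corollary 3.5 tends to one as $K$ and $m_{\min}$ grow. The convergence is uniform over the number of tasks, their weights, their imbalance and their training errors.

Corollary 3.4 allows a direct comparison with (3).

- With the first choice, a task with training error $0.2$ gives up $1.25$ samples, and one with error $0.01$ gives up about five.
- With the second choice, task $i$ keeps all its samples and saves $\frac12\log(4m_i\hat R_i)$ nats. Hence (5) is at least as tight as (3) whenever $\prod_i(4m_i\hat R_i)\ge(b+4)^4$. This holds, for example, if every task has $m_i\hat R_i\ge1$ and $n\ge2\log_2(b+4)$.
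- The third choice shows that no task costs more than $\log(e/2)<0.31$ nats beyond its cost in (3).

The function $\psi_m$ has a simple meaning for the zero-one loss. Draw $J\sim\mathrm{Poisson}(s)$ and inspect $J$ training examples without replacement. Then $e^{-\psi_m(s,q)}$ is the probability that $J\le m$ and no error is found, when the training error is $q$. For a model of risk $p$, its expectation is

$$\mathbb E[(1-p)^J;\,J\le m]\le\mathbb E(1-p)^J=e^{-sp}.$$

It is a truncated form of the Poisson estimator from Monte Carlo simulation (see Beskos et al., 2006), and a Poisson mixture of the symmetric polynomials used by Ming et al. (2026). With $s=\eta w_i$ for task $i$, the right-hand sides multiply to $e^{-\eta R^w}$. Only the scalar $\eta$ remains to be tuned.

### 3.4 Computation and a closed-form bound

Both bounds require only a one-dimensional minimization. For (4), Lemma A.1 gives the objective in closed form. Every $\eta$ yields a valid guarantee, so inexact optimization does not affect correctness.

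Zakerinia and Lampert (2025) ask whether more explicit fast-rate bounds exist for unbalanced tasks. To state one, let

$$N_{\boldsymbol\mu}(c)=\max\Big\{\sum_iw_ix_i:\ x\in[0,1]^n,\ \sum_i\mu_ix_i\le c\Big\}.$$

For $w_i=1/n$ and $\mu_1\le\dots\le\mu_n$, this equals $\frac1n\big(k+\frac{c-\mu_1-\dots-\mu_k}{\mu_{k+1}}\big)$, where $k\ge0$ is the largest index with $\mu_1+\dots+\mu_k\le c$. It equals one if $k=n$.

**Corollary 3.6.** *If $m_{\min}\ge2$, then (4) implies*

$$R^w\le\hat R^w+\sqrt{2B\sum_i\frac{w_i^2\,\hat R_i(1-\hat R_i)}{m_i^\circ}}+N_{\mathbf m^\circ}(B).$$

*Conversely, every valid $U$ that is nondecreasing in $K$ has $U(0,K)\ge(1-1/e)\,N_{\mathbf m}(K)$.*

**Discussion.** In the task-centric case, $N_{\mathbf m}(K)$ is the fraction of tasks whose training sets can be memorized with $K$ nats, at one nat per example and starting from the smallest task. This quantity, rather than the harmonic mean of the sample sizes, determines the rate at zero training error.

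## 4 Meta-learning with unbalanced tasks

We use the framework of Zakerinia et al. (2024). The pairs $(D_i,m_i)$ are drawn i.i.d. from an environment, $S_i\sim D_i^{m_i}$, and all tasks share one loss. The learner chooses a meta-posterior $\rho$ over algorithms $A$, each of which maps a sample to a posterior.

Each algorithm has a fixed hyper-prior, which defines $\mathfrak P(A)$. Its learned hyper-posterior and the posteriors $A(S_i)$ define $\mathfrak Q(A)$. Let $R_M(\rho)$ be the expected risk of $A\sim\rho$ on a new task, and let $\hat R_i(\rho)=\mathbb E_{A\sim\rho}\hat R_i(A(S_i))$.

**Theorem 4.1.** *Fix a meta-prior $\pi$ and let $w_i=1/n$. With probability at least $1-\delta$, for all $\rho$ and all hyper-posteriors,*

$$R_M(\rho)\le\mathrm{kl}^{-1}_n\Big(\mathrm{kl}^{-1}_{\mathbf m^\circ}\big(\hat R(\rho)\,\big|\,C+2\log(C+4)\big)\ \Big|\ \mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}\delta\Big).$$

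*Here $C=\mathrm{KL}(\rho\|\pi)+\mathbb E_{A\sim\rho}\mathrm{KL}(\mathfrak Q(A)\|\mathfrak P(A))+\log\frac2\delta$, and $\mathrm{kl}^{-1}_n(q\,|\,c)=\sup\{p:n\,\mathrm{kl}(q|p)\le c\}$.*

**Discussion.** The corresponding kl-style bound of Zakerinia and Lampert (2025) inherits the term $\sum_i\log(2\sqrt{m_i})$ from (3). In Theorem 4.1, the gap to the training risk vanishes whenever $C=o(n)$, even if every task has only two samples.

## 5 Numerical illustration

We evaluate the formulas on two synthetic configurations; no models are trained. Both have 500 tasks of size 100 and 500 tasks of size 400, with $w_i=1/n$, $K=1000$ and $\delta=0.05$. The training errors of the small and large tasks are $5\%$ and $2\%$ in configuration I, and $2\%$ and $20\%$ in configuration II.

| Task-centric risk (%) | I | II |
|---|---|---|
| Training risk | 3.5 | 11.0 |
| Standard-rate bound of Zakerinia and Lampert (2025) | 9.1 | 16.6 |
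| Their kl-style bound (3) | 10.8 | 18.0 |
| Their Catoni-style bound (2), best common $\lambda$ in hindsight | 6.6 | 15.5 |
| Our bound (4) | 6.8 | 14.1 |
| Our bound (5), relaxed by the first choice in Corollary 3.4 | **6.4** | **13.9** |
| Lower bound, Theorem 3.2(a) | 6.4 | 13.8 |

The additive overhead drops from about 3342 nats to about 14. In both configurations, (5) is within $0.1$ percentage points of the lower bound.

## 6 Conclusion

We showed that the oracle for unbalanced MTL is invalid, but can be matched up to lower-order terms. The resulting bounds need no tuning, have a closed-form relaxation, and carry over to meta-learning.

Our results have limitations. They concern a weight vector fixed in advance, whereas (1) covers all weights at once. With few tasks, or with many error-free tasks and large $K$, (3) can be tighter; taking the better of two bounds costs $\log2$ nats. Likewise, when $w_i\propto m_i$ and all training errors are equal, the sample-centric bound of Zakerinia and Lampert (2025) is already close to the oracle. We do not settle Langford's single-task question. The best constant in the $\sqrt m$ correction, which lies between $1/e$ and $2$, also remains open.

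## A Proofs

### A.1 Auxiliary lemmas

For $\mu,s\ge0$, $t>0$ and $q\in[0,1]$, define

$$G_\mu(s,q)=\sup_{p\in[0,1]}\big[sp-\mu\,\mathrm{kl}(q|p)\big],\qquad p_t(q)=\frac{t-1+\sqrt{(1-t)^2+4tq}}{2t}.$$

Note that $0\le G_\mu(s,q)\le G_0(s,q)=s$, and that $G_\mu$ is nonincreasing in $\mu$.

**Lemma A.1.** *For $\mu,s>0$, the supremum is attained at $p_{s/\mu}(q)$, and $G_\mu(s,q)=\int_0^sp_{u/\mu}(q)\,du$. For all $\mu\ge0$, the function $G_\mu$ is continuous and concave in $q$, and $G_\mu(s',q)-G_\mu(s,q)$ is nondecreasing in $q$ when $s'\ge s$. For $c>0$,*

$$\mathrm{kl}^{-1}_{\boldsymbol\mu}(q\,|\,c)=\inf_{\eta>0}\frac1\eta\Big[c+\sum_iG_{\mu_i}(\eta w_i,q_i)\Big].\tag{6}$$

*Proof.* For $0<q<1$ and $t=s/\mu$, the objective is concave. Its stationarity condition is $p-q=tp(1-p)$, whose root in $(0,1)$ is $p_t(q)$. For $q=0$ and $q=1$, the maximizers are $(1-1/t)_+$ and $1$, in agreement with the formula.

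The maximizer is a subgradient of the convex function $G_\mu(\cdot,q)$, which gives the integral representation. Continuity and the monotonicity claim follow because $p_t$ is continuous and nondecreasing in $q$. Concavity follows from the joint convexity of kl.

Equation (6) is Lagrange duality with multiplier $1/\eta$. Slater's condition holds at $p=q$, and the zero multiplier corresponds to $\eta\to\infty$. ∎

Let $X$ be a random vector in $[0,1]^d$. An *upper set* is a measurable set whose indicator is coordinatewise nondecreasing. Call a family $(L_s)_{s>0}$ of nonnegative measurable functions *monotone for $X$* if:

- every $L_s$ is coordinatewise nonincreasing;
- for every upper set $V$, the map $s\mapsto\mathbb E[L_s(X)\mathbf 1_V(X)]$ is nonincreasing and at most one.

Part (b) of the next lemma is Ville's inequality for demi-supermartingales (Ming et al., 2026, Lemma 2.3), adapted to this setting.

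**Lemma A.2.** *(a) Monotone families are closed under rescaling of $s$, under mixtures, and under products over independent vectors.*

*(b) If $(L_s)$ is monotone for $X$, then $\mathbb P(\sup_{s\in\mathbb Q_{>0}}L_s(X)>c)\le1/c$ for all $c>0$.*

*Proof.* (a) Rescaling and mixing clearly preserve both conditions. For products, sections of upper sets are upper sets. By Fubini's theorem, $\mathbb E[L_s(X)L'_{s'}(X')\mathbf 1_V(X,X')]$ is therefore nonincreasing in each of $s$ and $s'$. It is at most one by independence.

(b) It suffices to treat finitely many values $s_1<\dots<s_k$. Let $V_0=[0,1]^d$ and $V_j=\{L_{s_1}\le c,\dots,L_{s_j}\le c\}$. These are upper sets. With $\nu_j(V)=\mathbb E[L_{s_j}(X)\mathbf 1_V(X)]$,

$$c\,\mathbb P(X\notin V_k)\le\sum_{j=1}^k\big[\nu_j(V_{j-1})-\nu_j(V_j)\big]\le\nu_1(V_0)+\sum_{j=1}^{k-1}\big[\nu_{j+1}(V_j)-\nu_j(V_j)\big]\le1.\qquad∎$$

In the rest of this subsection, $X=(X_1,\dots,X_m)$ has i.i.d. coordinates in $[0,1]$ with mean $p$. A bar denotes the average of the coordinates, and $J\sim\mathrm{Poisson}(s)$. For $x\in[0,1]^m$, define

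$$H_m(s,x)=\frac1{m!}\int_s^\infty e^{-v}\prod_{j=1}^m(v-sx_j)\,dv\ \in\ [e^{-s},1].$$

**Lemma A.3.** *(a) $\mathbb EH_m(s,X)=\mathbb E[(1-p)^J;\,J\le m]$.*

*(b) $-\log H_m(s,x)\le\psi_m(s,\bar x)$, with equality for $x\in\{0,1\}^m$. Moreover, $\psi_m(s,\cdot)$ is concave.*

*(c) The family $e^{sp}H_m(s,\cdot)$ is monotone for $X$.*

*Proof.* (a) By independence and the substitution $v=u+s$,

$$\mathbb EH_m(s,X)=\frac{e^{-s}}{m!}\int_0^\infty e^{-u}\big(u+s(1-p)\big)^m\,du=e^{-s}\sum_{j=0}^m\frac{s^j(1-p)^j}{j!}.$$

(b) The weighted AM–GM inequality gives $v-sx_j\ge v^{1-x_j}(v-s)^{x_j}$, with equality for $x_j\in\{0,1\}$. Concavity follows from Hölder's inequality.

(c) For one coordinate, consider

$$L_\beta(x)=\big(1+\beta(p-x)\big)\,\mathbf 1\{\beta(1-p)\le1\}.$$

This is nonnegative and nonincreasing in $x$. For an upper set $V$ and $\beta(1-p)\le1$,

$$\mathbb E[L_\beta(X_1)\mathbf 1_V(X_1)]=\mathbb P(X_1\in V)-\beta\,\mathrm{Cov}\big(X_1,\mathbf 1_V(X_1)\big).$$

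The covariance is nonnegative, and the expectation is zero for larger $\beta$. So $(L_\beta)$ is monotone for $X_1$.

Let $T$ have density $u^me^{-u}/m!$ on $(0,\infty)$. Substituting $v=u+sp$ gives

$$e^{sp}H_m(s,x)=\mathbb E_T\prod_jL_{s/T}(x_j),$$

and Lemma A.2(a) applies. ∎

**Lemma A.4.** *For all $s\ge0$ and $q\in[0,1]$:*

*(a) $\psi_m(s,q)\le G_\mu(s,q)$, where $\mu=(m-\Delta(q))_+$.*

*(b) $\psi_m(s,q)\le G_m(s,q)+\min\{\frac12\log(1/q),\ \log(e\sqrt m)\}$.*

*Proof.* Put $k=mq$, $l=m-k$ and

$$y(s)=\int_0^\infty e^{-u}u^k(u+s)^l\,du,\qquad\text{so that}\qquad\psi_m(s,q)=s-\log\frac{y(s)}{m!}.$$

The function $y$ is continuous, nondecreasing and smooth for $s>0$, with $y(0)=m!$.

(a) We have $\psi_m(s,q)\le s$. This settles the cases $\mu=0$ and $q=1$, in which $G_\mu(s,q)=s$. Assume now that $\mu>0$ and $0<q<1$.

The derivative of $l\,e^{-u}u^{k+1}(u+s)^{l-1}$ with respect to $u$ integrates to zero over $(0,\infty)$. Writing one factor $u$ as $(u+s)-s$ turns this identity into

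$$sy''=(s+m)y'-ly.$$

Hence $\chi(s)=\partial_s\psi_m(s,q)=1-y'/y$ satisfies $\chi\le1$ and

$$s\chi'=F_s(\chi),\qquad\text{where}\qquad F_s(x)=m(x-q)-sx(1-x).$$

Let $t=s/\mu$ and $\zeta(s)=p_t(q)=\partial_sG_\mu(s,q)$. The relation $\mu(\zeta-q)=s\zeta(1-\zeta)$ gives $F_s(\zeta)=\Delta(q)(\zeta-q)$. Differentiating the same relation gives

$$s\zeta'=\frac{\zeta-q}{1-t+2t\zeta}=\frac{\zeta-q}{\sqrt{(t-1+2q)^2+4q(1-q)}}.$$

The minimum of the denominator over $t\ge0$ is $1/\Delta(q)$. Therefore $s\zeta'\le F_s(\zeta)$, and

$$s(\chi-\zeta)'\ge F_s(\chi)-F_s(\zeta)=(\chi-\zeta)\big(m-s+s(\chi+\zeta)\big).$$

When $\chi>\zeta$, the last factor exceeds $\mu(1-t+2t\zeta)>0$. So if $\chi-\zeta$ were positive somewhere, it would increase from there on. This is impossible, because $\chi-\zeta\le1-\zeta\le1/t\to0$. Thus $\chi\le\zeta$, and integrating over $s$ proves (a).

(b) Let $s>0$, $0<q<1$, $\zeta=p_{s/m}(q)$ and $u_0=k/\zeta\ge k$. The stationarity condition gives $u_0+s=l/(1-\zeta)=m+s\zeta$. Consequently, $W(u)=e^{-u-s}u^k(u+s)^l$ satisfies

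$$W(u_0)=m^me^{-m}e^{-G_m(s,q)}.$$

For $x>-k$, the map $a\mapsto(1+x/a)^a$ is nondecreasing on $[k,\infty)$. Hence

$$\frac{W(u_0+x)}{W(u_0)}=e^{-x}\Big(1+\frac x{u_0}\Big)^{\zeta u_0}\Big(1+\frac x{u_0+s}\Big)^{(1-\zeta)(u_0+s)}\ge e^{-x}\Big(1+\frac xk\Big)^k.$$

The integral of the right-hand side over $x>-k$ is $\sigma(k)=\Gamma(k+1)e^kk^{-k}$, and restricting it to $x>0$ shows that $\sigma(k)\ge1$. It follows that

$$\psi_m(s,q)\le G_m(s,q)+\log\frac{\sigma(m)}{\sigma(k)}.$$

By Binet's formula for the remainder in Stirling's approximation, $\sigma(x)/\sqrt x$ is decreasing. Thus $\sigma(m)/\sigma(k)\le q^{-1/2}$ and $\sigma(m)\le\sigma(1)\sqrt m=e\sqrt m$. The boundary cases follow by continuity. ∎

The next lemma is the moment inequality behind (4).

**Lemma A.5.** *Let $\mu=m^\circ$. Then $\mathbb E\,e^{-G_\mu(s,\bar X)}\le e^{-sp}$ for all $s\ge0$.*

*Proof.* For $m=1$, we have $G_\mu=s$ and the claim is trivial. Let $m\ge2$ and $r=m^{-1/2}$, so that $\mu=m(1-r)^2$.

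The function $e^{-G_\mu(s,\cdot)}$ is convex. By Jensen's inequality, replacing each $X_j$ with a Bernoulli variable of conditional mean $X_j$ can only increase the expectation. Write

$$g_k=e^{-G_\mu(s,k/m)},\qquad h_k=e^{-\psi_m(s,k/m)},\qquad\beta_k=\binom mkp^k(1-p)^{m-k}.$$

We must show that $\sum_k\beta_kg_k\le e^{-sp}=\mathbb E(1-p)^J$. By Lemma A.3,

$$\sum_k\beta_kh_k=\mathbb E[(1-p)^J;\,J\le m].\tag{7}$$

For $k\ge1$,

$$\Delta(k/m)\le\Delta(1/m)=\frac m{2\sqrt{m-1}}\le\sqrt m\le m-\mu,$$

so Lemma A.4(a) gives $g_k\le h_k$. It remains to control $k=0$. Direct integration gives

$$h_0=\mathbb P(J\le m),\qquad mh_1=\mathbb E(m-J)_+=m-s+\mathbb E(J-m)_+.$$

We distinguish two cases, separated by $s_0=m-\sqrt m=m(1-r)$.

*Case 1: $s\le s_0$.* Here the slack at $k=1$ compensates for the excess at $k=0$. Let $x=1/(m-s)\in[1/m,r]$. Since $\mu\le m(1-x)$,

$$\mu\,\mathrm{kl}(1/m\,|\,x)=\mu\int_{1/m}^x\frac{u-1/m}{u(1-u)}\,du\le mx-1-\log(mx).$$

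As $sx=mx-1$, we get $G_\mu(s,1/m)\ge\log(mx)$, that is, $g_1\le1-s/m$. Together with $g_0\le1$, this yields

$$\begin{aligned}\sum_k\beta_k(g_k-h_k)&\le(1-p)^m\,\mathbb P(J>m)-p(1-p)^{m-1}\,\mathbb E(J-m)_+\\&\le\mathbb E\big[(1-p)^m\big(1-(J-m)p\big);\,J>m\big]\\&\le\mathbb E\big[(1-p)^J;\,J>m\big].\end{aligned}$$

The last step is Bernoulli's inequality. Adding (7) finishes this case.

*Case 2: $s\ge s_0$.* By (7), it suffices to prove $g_0\le h_0$. For $s\ge\mu$, we have $G_\mu(s,0)=s-\mu-\mu\log(s/\mu)$, and so

$$\frac{h_0}{g_0}=e^{-\mu}\mu^\mu\sum_{j=0}^m\frac{s^{j-\mu}}{j!}.$$

This ratio is convex in $\log s$ and is at most one at $s=\mu<s_0$. If it is at least one at $s_0$, it is therefore at least one for all $s\ge s_0$.

At $s=s_0$,

$$G_\mu(s_0,0)=\mu\Big[\frac r{1-r}+\log(1-r)\Big]=\mu\sum_{j\ge2}\Big(1-\frac1j\Big)r^j\ge\frac{\mu r^2}{2(1-r)}=\frac{1-r}2.$$

By concavity of $u\mapsto1-e^{-u/2}$, it follows that $1-g_0\ge(1-e^{-1/2})(1-r)$.

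For $j>m$, the ratio of the $\mathrm{Poisson}(s_0)$ and $\mathrm{Poisson}(m)$ probabilities of $j$ is

$$e^{mr}(1-r)^j\le e^{-1/2}(1-r),$$

because $m\log(1-r)\le-mr-\frac12$. A Poisson variable with integer mean $m$ exceeds $m$ with probability at most $\frac12$ (Teicher, 1955). Hence $1-h_0\le\frac12e^{-1/2}(1-r)$. Since $\frac12e^{-1/2}<1-e^{-1/2}$, we obtain $g_0\le h_0$ at $s_0$. ∎

### A.2 Multi-task bounds

**Proof of Theorem 3.3.** Let $x_i(f)\in[0,1]^{m_i}$ be the vector of losses of $f$ on $S_i$. Define

$$\Psi_i(s,f)=G_{m_i^\circ}(s,\hat R_i(f))\ \text{ for (4)},\qquad\Psi_i(s,f)=-\log H_{m_i}(s,x_i(f))\ \text{ for (5)}.$$

In both cases, $\Psi_i$ is continuous in $s$ and lies in $[0,s]$.

*Step 1: one task.* For fixed $f$, we claim that $e^{sR_i(f)-\Psi_i(s,f)}$ is bounded above by a monotone family. For (5), this is Lemma A.3(c). For (4), write $G=G_{m_i^\circ}$ and $Y=\hat R_i(f)$, and let

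$$L_s(q)=\frac{e^{-G(s,q)}}{\mathbb E\,e^{-G(s,Y)}}.$$

By Lemma A.5, $L_s(q)\ge e^{sR_i(f)-G(s,q)}$. By Lemma A.1, both $L_s$ and $L_{s'}/L_s$ are nonincreasing in $q$ for $s'>s$.

Under the probability measure $L_s(Y)\,d\mathbb P$, the ratio $L_{s'}/L_s$ has mean one. By Chebyshev's association inequality, it has nonpositive covariance with the indicator of any upper set $V\subseteq[0,1]$. Thus $\mathbb E[L_{s'}(Y)\mathbf 1_V(Y)]\le\mathbb E[L_s(Y)\mathbf 1_V(Y)]\le1$, and $(L_s)$ is monotone for $Y$.

*Step 2: all tasks, fixed models.* For a fixed tuple $(f_1,\dots,f_n)$, let

$$Z=\sup_{\eta>0}\sum_i\big[\eta w_iR_i(f_i)-\Psi_i(\eta w_i,f_i)\big].$$

Letting $\eta\to0$ shows that $Z\ge0$. By continuity, the supremum may be restricted to rational $\eta$. Since the samples are independent, Step 1 and Lemma A.2 give $\mathbb P(Z>z)\le e^{-z}$ for all $z\ge0$.

*Step 3: change of measure.* We convert this tail bound into a moment bound, following the approach of McAllester (2003). The function $\phi(z)=z-2\log(1+z/2)$ is convex and strictly increasing on $[0,\infty)$. As $Z$ is stochastically dominated by a standard exponential variable,

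$$\mathbb E\,e^{\phi(Z)}\le\int_0^\infty(1+z/2)^{-2}\,dz=2.$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathfrak P}e^{\phi(Z)}\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the change of measure inequality give, for every $\mathfrak Q$ with finite $K$,

$$\phi(\mathbb E_{\mathfrak Q}Z)\le\mathbb E_{\mathfrak Q}\phi(Z)\le K+\log\mathbb E_{\mathfrak P}e^{\phi(Z)}\le b+\log2.$$

Put $u=b+4$. The tangent to the logarithm at $5$ gives $2\log u\le0.4u+2$, so $2+B=u-2+2\log u\le\sqrt2\,u$. Hence

$$\phi(B)=b+2\log\frac{2u}{2+B}\ge b+\log2,$$

and therefore $\mathbb E_{\mathfrak Q}Z\le B$.

*Step 4: conclusion.* On the same event, for all $\eta>0$,

$$\eta R^w\le B+\sum_i\mathbb E_{f\sim Q_i}\Psi_i(\eta w_i,f).$$

Concavity of $G$ in $q$, together with (6), now gives (4). Lemma A.3(b) gives (5). ∎

The proof uses only that $\mathfrak P$ is independent of the samples and that $f_i$ has marginal $Q_i$ under $\mathfrak Q$. It therefore applies to any such pair of distributions.

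**Proof of Corollary 3.4.** By Lemma A.4, each choice satisfies $\psi_{m_i}(s,\hat R_i)\le G_{\mu_i}(s,\hat R_i)+c_i$ for all $s$. These inequalities are deterministic. Insert them into (5) and apply (6). ∎

**Proof of Corollary 3.5.** The function $\gamma(c)=\mathrm{kl}^{-1}_{\mathbf m}(\hat R\,|\,c)-\hat R^w$ is concave, with $\gamma(0)=0$. Let $\theta=(1-m_{\min}^{-1/2})^2$, so that $m_i^\circ\ge\theta m_i$ for all $i$. The left-hand side of the claim is then at most $\gamma(B/\theta)\le\frac B{\theta K}\gamma(K)$. By Theorem 3.2(a), $\gamma(K)\le U(\hat R,K)-\hat R^w$. ∎

**Proof of Corollary 3.6.** Let $d=p-q>0$, $v=q(1-q)$ and $x=\mathrm{kl}(q|p)$. Then

$$x=\int_0^d\frac{u\,du}{(q+u)(1-q-u)}\ge\int_0^d\frac{u\,du}{v+u}=:\Lambda(d).$$

For $v>0$ and $z=\sqrt{2x/v}$,

$$\Lambda(\sqrt{2vx}+x)=x+v\big[z-\log(1+z+z^2/2)\big]\ge x.$$

Since $\Lambda$ is increasing, $d\le\sqrt{2vx}+x$. This also holds for $v=0$, where $\Lambda(d)=d$. As $d\le1$, we obtain $d\le\sqrt{2vx}+\min\{1,x\}$, which is trivially true for $d\le0$ as well.

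Apply this to each coordinate of a feasible point in (4), for which $\sum_im_i^\circ x_i\le B$. The Cauchy–Schwarz inequality bounds the weighted sum of the square roots, and $\sum_iw_i\min\{1,x_i\}\le N_{\mathbf m^\circ}(B)$.

For the converse, let $x$ attain $N_{\mathbf m}(K)$, and put $p_i=1-e^{-x_i}\ge(1-1/e)x_i$. Then $\mathrm{kl}(0|p_i)=x_i$, and Theorem 3.2(a) applies. ∎

### A.3 Lower bounds

**Proof of Proposition 3.1.** Draw $q$ uniformly from $\{0,1\}^n$. The variable

$$W=\sum_a\delta_a\exp\sum_i\big[\Phi_{a_i}(\tfrac12)-a_iq_i\big]$$

has mean at most one, so $\mathbb P(W>e^2)\le e^{-2}<0.14$. By the central limit theorem, $\mathbb P\big(\bar q\le\frac12-\frac1{2\sqrt n}\big)>0.15$ for large $n$. Hence we can fix $q$ with $W\le e^2$ and $\bar q\le\frac12-\frac1{2\sqrt n}$.

Set $p_i=q_i+(\frac12-q_i)/m$, which has the claimed average gap. Since $\Phi_{a_i}$ is convex and $\Phi_{a_i}(q_i)=a_iq_i$,

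$$\sum_im\big[\Phi_{a_i}(p_i)-a_iq_i\big]\le\sum_i\big[\Phi_{a_i}(\tfrac12)-a_iq_i\big]\le2+\log\frac1{\delta_a}.$$

This is (2). Finally, $m\,\mathrm{kl}(q_i|p_i)=-m\log(1-\frac1{2m})\le\log2$, which gives (1). ∎

**Proof of Theorem 3.2(a).** Let $p$ satisfy $\sum_im_i\mathrm{kl}(q_i|p_i)\le K$. Take $\mathcal F=[0,1]^d$ with the uniform prior $P$, and let $\mathcal P$ and $\mathcal Q$ be the point mass at $P$. Let $D_i$ be uniform on $\{1,\dots,d\}$, and let $\ell_i(f,z)=\mathbf 1\{f_z<p_i\}$.

For large $d$, with probability greater than $\delta$, no $S_i$ contains a repeated point. On this event, obtain $Q_i$ from $P$ by independently reweighting each coordinate $z\in S_i$. Give it density $q_i/p_i$ below $p_i$ and $(1-q_i)/(1-p_i)$ above $p_i$. If $p_i\in\{0,1\}$, then $q_i=p_i$ and we take $Q_i=P$. In all cases,

$$\hat R_i=q_i,\qquad R_i\ge p_i-m_i/d,\qquad\mathrm{KL}(Q_i\|P)=m_i\,\mathrm{kl}(q_i|p_i).$$

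Validity and monotonicity imply $U(q,K)\ge\sum_iw_ip_i-\max_im_i/d$. Let $d\to\infty$ and take the supremum over $p$. ∎

**Proof of Theorem 3.2(b).** We first show that the moment inequality of Lemma A.5 is necessary. That is, for $p\in(0,1)$, $s>0$ and $Y\sim\mathrm{Bin}(m,p)$,

$$\alpha:=\mathbb E\,e^{-G_\mu(s,Y/m)}\le e^{-sp}.\tag{8}$$

Let $\nu$ be the law of $Y$ reweighted by $e^{-G_\mu(s,Y/m)}/\alpha$. Put $x=\mathbb E_\nu G_\mu(s,Y/m)$ and $I=-\log\alpha-x=\mathrm{KL}(\nu\|\mathrm{Bin}(m,p))$.

Fix $\varepsilon>0$, and consider the event

$$\Big|\frac1n\sum_iG_\mu(s,Y_i/m)-x\Big|\le\varepsilon.$$

Under $\nu^{\otimes n}$, its probability tends to one. By a change of measure, its probability under $\mathrm{Bin}(m,p)^{\otimes n}$ is at least $\frac12e^{-n(I+\varepsilon)}$ for large $n$.

Take $d=\lceil e^{n(I+2\varepsilon)}\rceil$ models. Let each data point be a vector $z$ of $d$ independent $\mathrm{Bernoulli}(p)$ bits, and let $\ell_i(f,z)=z_f$. Different models have independent error counts. So, with probability tending to one, the counts of some model $f$ satisfy the event above.

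Let $\mathcal P$ be uniform on the $d$ point-mass priors. Let $\mathcal Q$ select the point mass at $f$, and let every $Q_i$ equal this point mass. Then $K=\log d$ and $R^w=p$. Validity and (6), with $\eta=ns$, give

$$sp\le x+\varepsilon+\frac{\log d+\epsilon_n(\log d)}n\ \longrightarrow\ -\log\alpha+3\varepsilon.$$

This proves (8). We now evaluate it in two limits.

First let $s\to0$. Lemma A.1 gives $G_\mu(s,q)=sq+s^2q(1-q)/(2\mu)+O(s^3)$, and hence

$$sp+\log\alpha=\frac{s^2p(1-p)}{2m}\Big(1-\frac{m-1}\mu\Big)+O(s^3).$$

Thus $\mu\le m-1$.

Second, take $s=\mu$. Since $G_\mu(\mu,0)=0$, both sides of (8) equal one at $p=0$. Comparing their derivatives there gives $m-\mu\ge m\,e^{-G_\mu(\mu,1/m)}$. With $r=m^{-1/2}$, we have $p_1(r^2)=r$. Using $\log(1+r)\ge r/(1+r)$ and $\mu\le m$,

$$G_\mu(\mu,r^2)=\mu\big[r-(1-r^2)\log(1+r)-r^2\log r\big]\le\mu r^2(1-\log r)\le1+\tfrac12\log m.$$

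Therefore $m-\mu\ge\sqrt m/e$. ∎

### A.4 Meta-learning

**Proof of Theorem 4.1.** Condition on all pairs $(D_i,m_i)$. Consider the prior that draws $A\sim\pi$ and then samples from $\mathfrak P(A)$, and the posterior that draws $A\sim\rho$ and then samples from $\mathfrak Q(A)$. By the chain rule, their divergence is $C-\log(2/\delta)$.

Apply (4) to this pair, at confidence level $\delta/2$. With probability at least $1-\delta/2$, for all $\rho$ and all hyper-posteriors,

$$\tilde R(\rho):=\frac1n\sum_i\mathbb E_{A\sim\rho}R_i(A(S_i))\le\mathrm{kl}^{-1}_{\mathbf m^\circ}\big(\hat R(\rho)\,\big|\,C+2\log(C+4)\big).$$

For each fixed $A$, the values $R_i(A(S_i))$ are unconditionally i.i.d. in $[0,1]$. The single-task PAC-Bayes-kl bound (Maurer, 2004; for $n<8$, see Germain et al., 2015) gives, with probability at least $1-\delta/2$ and for all $\rho$,

$$n\,\mathrm{kl}\big(\tilde R(\rho)\,|\,R_M(\rho)\big)\le\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}\delta.$$

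Since $\mathrm{kl}^{-1}_n$ is nondecreasing in its first argument, a union bound completes the proof. ∎
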